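\documentclass[11pt]{article}
\usepackage[a4paper,centering,scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{algorithm}{section}

\newcommand{\HH}{\mathrm{H}}
\newcommand{\sd}{\mathrm{o}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\LOCG}{LOCG}
\DeclareMathOperator{\SD}{SD}

\title{A Short Proof of the Convergence Rate of Extended LOBPCG\\ for an Extreme Eigenvalue}
\author{Claude}
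\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two-step convergence estimate of Benner and Liang (arXiv:2004.14002) for the extended locally optimal preconditioned conjugate gradient method.
As in their theorem, the block size is one, the preconditioner is fixed and positive definite, the Hermitian matrix polynomial admits a Rayleigh quotient, and the initial quotient lies below the second eigenvalue.
The proof evaluates one Hermitian form at one trial vector, and it does not need their definiteness assumption on the search subspaces.
The explicit rates for definite matrix pairs and hyperbolic quadratic matrix polynomials follow.
An example shows that their leading factor cannot be lowered in a bound valid for all steps and all admissible starting vectors.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $F(\lambda)=\sum_{k=0}^mA_k\lambda^{m-k}$ have Hermitian coefficients $A_k\in\mathbb{C}^{n\times n}$, $n\ge2$, and let $\cI=(\lambda_-,\lambda_+)$ be an interval such that
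\begin{equation}\label{eq:assume}
	F(\lambda_-)\prec0,\qquad
	x^{\HH}F'(\lambda)x>0\quad\text{whenever $x\ne0$, $\lambda\in\cI$ and $x^{\HH}F(\lambda)x=0$}.
\end{equation}
For $x\ne0$ the polynomial $x^{\HH}F(\lambda)x$ then has at most one root in $\cI$.
This root is the Rayleigh quotient $\rho(x)$, and $\cD$ is the set of vectors for which it exists.
We list the eigenvalues of $F$ in $\cI$ with multiplicity as $\lambda_1\le\lambda_2\le\dotsb$, and put $\lambda_2=\lambda_+$ if there is only one.
Two standard instances, both with $F(\lambda_0)\prec0$ for some real $\lambda_0$ and $\cI=(\lambda_0,+\infty)$, are:
\begin{enumerate}
	\item the \emph{definite matrix pair} $F(\lambda)=\lambda B-A$, where $B$ may be indefinite;
	\item the \emph{hyperbolic quadratic matrix polynomial} $F(\lambda)=\lambda^2A+\lambda B+C$, where $A\succ0$.
\end{enumerate}

Since $\lambda_1$ is the minimum of $\rho$, it can be computed by descent methods.
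Extended steepest descent (SD) minimizes $\rho$ over a preconditioned Krylov subspace generated by the current iterate.
Adding the previous iterate to this subspace gives the extended form (LOBPeCG) of Knyazev's locally optimal block preconditioned conjugate gradient method \cite{Kn}, here with block size one.
Such methods were proposed for the two problems above by Kressner, Milolo\v{z}a Pandur and Shao \cite{KMS} and by Liang and Li \cite{LL}.

For linear problems with $B\succ0$ and no subspace extension, Ovtchinnikov \cite{Ov} turned the SD estimate of Samokish \cite{Sa} into a better estimate for two locally optimal steps.
Benner and Liang \cite[Theorem~2.4]{BL} carried this over to matrix polynomials and to Krylov subspaces of any fixed dimension.
Their theorem assumes $\rho_0<\lambda_2$, a fixed positive definite preconditioner, and a definiteness condition on the search subspaces.
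It says that if an SD step reduces the error by the asymptotic factor $\eta_{\sd}<1$, then the Rayleigh quotients $\rho_i$ of LOBPeCG satisfy
\begin{equation}\label{eq:rate}
	\rho_{i+1}-\lambda_1\le\eta^2(\rho_{i-1}-\lambda_1)+O\big((\rho_{i-1}-\lambda_1)^{3/2}\big),
	\qquad \eta=\frac{\eta_{\sd}}{2-\eta_{\sd}}.
\end{equation}
They derive formulas for the optimal step in terms of oblique projections, compare the steps of the two methods through a long series of perturbation estimates, and then appeal to Ovtchinnikov's argument.
The later analysis of Shen and Liang \cite{SL}, which concentrates on $F(\lambda)=\lambda I-A$ and also covers blocks and longer histories, starts from the same formulas. We discuss the factor stated there in Section~\ref{sec:example}.
In another direction, Wu, Xue and Stathopoulos \cite{WXS} compare a related method with a globally optimal one.

In this paper we prove \eqref{eq:rate} without computing the optimal step.
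Any vector of the search subspace gives an upper bound for $\rho_{i+1}$, and we use
\[
	w=(1+\eta)y-\eta x_{i-1},
\]
where $x_{i-1}$ is the previous iterate and $y$ is the top Ritz vector of the \emph{matrix} $F(\rho_i)$ in the Krylov subspace.
These two vectors are almost orthogonal with respect to $F(\rho_i)$, and expanding $w^{\HH}F(\rho_i)w$ gives \eqref{eq:rate} directly.
The most advanced tool is Cauchy's interlacing theorem, and the condition on the search subspaces is not needed.

The ingredients have precedents.
The orthogonality is a form of the conjugacy of CG directions. A version of it is among the estimates in \cite[Appendix~B]{BL}, and its exact form for $\lambda I-A$ is noted in \cite[Section~3.2]{SL}.
Ritz pairs of the shifted matrix underlie the methods of Morgan and Scott \cite{MS} and of Golub and Ye \cite{GY}, and their description by polynomials is classical \cite{Pa}.
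The weights in $w$ are those of the second step of the Chebyshev semi-iteration \cite{GV}.
Our contribution is to combine these into a trial vector that replaces the analysis of the optimal step.

Section~\ref{sec:frame} contains the algorithm and the whole proof of \eqref{eq:rate}.
Section~\ref{sec:appl} makes $\eta$ explicit for the two problems above, Section~\ref{sec:example} shows that this value is attained asymptotically, and Section~\ref{sec:concl} concludes.
Our proof bypasses the two-sided comparison with SD in \cite[Theorem~2.3]{BL}. Since that relation is of independent interest, Appendix~\ref{sec:compare} recovers it for a fixed preconditioner.

\subparagraph{Notation.}
We write $X^{\HH}$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean and spectral norms, and $\prec,\preceq$ for the definiteness orderings.
Further, $\cK_k(A,x)=\subspan\{x,Ax,\dots,A^kx\}$, and $\cT_k$ is the Chebyshev polynomial of the first kind of degree $k$.
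Unless stated otherwise, the constants in $O(\cdot)$ and the thresholds meant by ``sufficiently small'' depend only on $F$, $\cI$ and the parameters $K$, $m_e$ of the algorithm.
They never depend on the step $i$ or on the starting vector.

\section{The LOBPeCG Iteration and Its Convergence}\label{sec:frame}
The method is stated in Algorithm~\ref{alg}, under the name it has in \cite{BL}.
Alongside it we consider one step of $\SD(1,m_e)$ from $x_i$. This step produces a minimizer $x_{i+1}^{\sd}$ of $\rho$ on $\cZ_i^{\sd}\cap\cD$, with value $\rho_{i+1}^{\sd}$.
Clearly $\rho_{i+1}\le\rho_{i+1}^{\sd}\le\rho_i$.

\begin{algorithm}[ht]
	\caption{$\LOCG(1,m_e)$ with a fixed preconditioner}\label{alg}
	\begin{algorithmic}[1]
		\Require $x_0\in\cD$, an integer $m_e\ge1$, and a matrix $K\succ0$.
		\State $x_{-1}=0$, $\rho_0=\rho(x_0)$;
		\For{$i=0,1,\dots$}
		\State $\cZ_i^{\sd}=\cK_{m_e}(KF(\rho_i),x_i)$, \ $\cZ_i=\cZ_i^{\sd}+\subspan\{x_{i-1}\}$;
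		\State let $x_{i+1}$ minimize $\rho$ on $\cZ_i\cap\cD$, and put $\rho_{i+1}=\rho(x_{i+1})$;
		\EndFor
	\end{algorithmic}
\end{algorithm}

The optimality of the iterates enters through the following standard fact.

\begin{lemma}\label{lm:RR}
	If a subspace $\cX$ meets $\cD$, then $\rho$ attains a minimum $\mu$ on $\cX\cap\cD$.
	Moreover, $v^{\HH}F(\mu)v\le0$ for all $v\in\cX$, and $F(\mu)x\perp\cX$ for every minimizer $x$.
\end{lemma}
\begin{proof}
	The continuous function $\lambda\mapsto\max\{v^{\HH}F(\lambda)v: v\in\cX,\ \|v\|=1\}$ is negative at $\lambda_-$ and nonnegative at $\rho(x)$ for each $x\in\cX\cap\cD$.
	Its first zero $\mu>\lambda_-$ is therefore a lower bound for $\rho$ on $\cX\cap\cD$, and a maximizing $v$ attains this bound.
	The form of $F(\mu)$ is negative semidefinite on $\cX$, so any $x\in\cX$ with $x^{\HH}F(\mu)x=0$ lies in the kernel of this form.
\end{proof}

From now on let $\rho_0<\lambda_2$.
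The substitution $F\to K^{1/2}FK^{1/2}$, $x\to K^{-1/2}x$ preserves \eqref{eq:assume} and all Rayleigh quotients and removes the preconditioner, so in the proofs we take $K=I$.
Lemma~\ref{lm:RR} with $\cX=\mathbb{C}^n$ gives $\lambda_1=\min\rho$ and $G:=-F(\lambda_1)\succeq0$.
As $\lambda_1<\lambda_2$, the kernel of $G$ is spanned by a unit vector $u$.
Let $\gamma$ and $\Gamma$ be the smallest and largest positive eigenvalues of $G$.
Multiplying $F$ by a positive number changes neither the iterates nor $\Gamma/\gamma$, so we may assume $u^{\HH}F'(\lambda_1)u=1$.
We call $x$ \emph{normalized} if $\|x\|=1$ and $u^{\HH}x\ge0$, and we normalize $x_i$ and $x_{i+1}^{\sd}$ for $i\ge0$.
Finally, write
\[
	F_i=F(\rho_i),\qquad r_i=F_ix_i,\qquad \eps_i=\rho_i-\lambda_1,\qquad \eps_{i+1}^{\sd}=\rho_{i+1}^{\sd}-\lambda_1.
\]

\begin{lemma}\label{lm:local}
	Let $\eps\ge0$ be sufficiently small.
	If $x\in\cD$ is normalized and $\rho(x)\le\lambda_1+\eps$, then $x=u+O(\sqrt\eps)$ and $F(\rho(x))x=O(\sqrt\eps)$.
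	For any vector $v=u+O(\sqrt\eps)$ and any $\mu,\nu\in[\lambda_1,\lambda_1+\eps]$,
	\begin{equation}\label{eq:shift}
		v^{\HH}F(\mu)v=v^{\HH}F(\nu)v+(\mu-\nu)\big(1+O(\sqrt\eps)\big).
	\end{equation}
\end{lemma}
\begin{proof}
	The component $e$ of $x$ orthogonal to $u$ satisfies
	$\gamma\|e\|^2\le x^{\HH}Gx=x^{\HH}[F(\rho(x))-F(\lambda_1)]x=O(\eps)$.
	This gives the claims on $x$, because $F(\rho(x))x=-Ge+O(\eps)$.
	Relation \eqref{eq:shift} is the mean value theorem, since $v^{\HH}F'(\lambda)v=1+O(\sqrt\eps)$ on $[\lambda_1,\lambda_1+\eps]$.
\end{proof}

We first record that the iteration converges (compare \cite[Theorem~2.1]{BL}).

\begin{theorem}\label{thm:global}
	Assume \eqref{eq:assume} and $\rho_0<\lambda_2$. In Algorithm~\ref{alg}, $\rho_i$ converges monotonically to $\lambda_1$, $r_i\to0$, and $x_i$ converges in direction to the corresponding eigenvector.
\end{theorem}
\begin{proof}
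	The $\rho_i$ decrease to some $\hat\rho\in[\lambda_1,\lambda_2)$, so $F_{i+1}-F_i\to0$.
	The form of $F_{i+1}$ is semidefinite on $\cZ_i$, which contains $x_i$ and $r_i$.
	By the Cauchy--Schwarz inequality and $x_i^{\HH}F_ix_i=0$,
	\[
		\|r_i\|^4+o(1)=|r_i^{\HH}F_{i+1}x_i|^2\le|r_i^{\HH}F_{i+1}r_i|\,|x_i^{\HH}F_{i+1}x_i|=o(1).
	\]
	Hence $F(\hat\rho)x_i\to0$, so $F(\hat\rho)$ is singular and $\hat\rho=\lambda_1$. Lemma~\ref{lm:local} gives $x_i\to u$.
\end{proof}

For the rate we need a vector of the Krylov subspace that is as good as the SD iterate and almost $F_i$-orthogonal to $x_{i-1}$.

\begin{lemma}\label{lm:ritz}
	If $i\ge1$ and $\eps_{i-1}$ is sufficiently small, there is a unit vector $y\in\cZ_i^{\sd}$ with
	\[
		y=u+O(\sqrt{\eps_i}),\qquad
		y^{\HH}F_iy=(\eps_i-\eps_{i+1}^{\sd})\big(1+O(\sqrt{\eps_i})\big),\qquad
		y^{\HH}F_ix_{i-1}=O(\sqrt{\eps_i}\,\eps_{i-1}).
	\]
\end{lemma}
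\begin{proof}
	Let $T$ be the orthogonal compression of $F_i$ to $\cZ_i^{\sd}$, with eigenvalues $\theta_0\ge\dots\ge\theta_k$, where $k\le m_e$.
	The second largest eigenvalue of $F_i=-G+O(\eps_i)$ is at most $-\gamma/2$. By interlacing, $\theta_j\le-\gamma/2$ for $j\ge1$.
	Thus
	\[
		p(t)=\prod_{j=1}^k(1-t/\theta_j)
	\]
	has coefficients $O(1)$, and $p(0)=1$ gives $p(F_i)x_i=x_i+O(\|r_i\|)=u+O(\sqrt{\eps_i})$.
	Put $y=p(F_i)x_i/\|p(F_i)x_i\|$. The first claim follows.

	Since $k\le m_e$, we have $p(F_i)x_i=p(T)x_i$, so $Ty=\theta_0y$.
	Hence $y^{\HH}F_iy\ge(x_{i+1}^{\sd})^{\HH}F_ix_{i+1}^{\sd}$, while $y^{\HH}F(\rho_{i+1}^{\sd})y\le0$ by Lemma~\ref{lm:RR}.
	Applying \eqref{eq:shift} to $x_{i+1}^{\sd}$ and to $y$, with $\mu=\rho_i$ and $\nu=\rho_{i+1}^{\sd}$, gives the second claim.

	Finally, $p(F_{i-1})x_{i-1}$ lies in $\cZ_{i-1}$, which is orthogonal to $r_i$ by Lemma~\ref{lm:RR}. Therefore
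	\begin{equation}\label{eq:conj}
		(p(F_i)x_i)^{\HH}F_ix_{i-1}=r_i^{\HH}p(F_i)x_{i-1}
		=r_i^{\HH}\big[p(F_i)-p(F_{i-1})\big]x_{i-1}=O(\sqrt{\eps_i}\,\eps_{i-1}),
	\end{equation}
	which is the third claim.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:rate}
	Assume \eqref{eq:assume}, and run Algorithm~\ref{alg} with $\lambda_1\le\rho_0<\lambda_2$.
	Let $0\le\eta_{\sd}<1$ and $c\ge0$.
	For every $i\ge1$ at which the SD step satisfies
	\begin{equation}\label{eq:SD}
		\rho_{i+1}^{\sd}-\lambda_1\le\eta_{\sd}(\rho_i-\lambda_1)+c\,(\rho_i-\lambda_1)^{3/2},
	\end{equation}
	we have
	\[
		\rho_{i+1}-\lambda_1\le\eta^2(\rho_{i-1}-\lambda_1)+O\big((\rho_{i-1}-\lambda_1)^{3/2}\big),
		\qquad \eta=\frac{\eta_{\sd}}{2-\eta_{\sd}},
	\]
	where the implied constant may also depend on $c$.
\end{theorem}
\begin{proof}
	Put $\eps=\eps_{i-1}$.
	We may assume that $\eps$ is small, since otherwise $\eps_{i+1}\le\eps=O(\eps^{3/2})$.
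	With $y$ from Lemma~\ref{lm:ritz}, let
	\[
		w=(1+\eta)y-\eta x_{i-1}=u+O(\sqrt\eps).
	\]
	As $w\in\cZ_i$, Lemma~\ref{lm:RR} gives $w^{\HH}F_{i+1}w\le0$. So \eqref{eq:shift} yields
	\[
		w^{\HH}F_iw\le\eps_i-\eps_{i+1}+O(\eps^{3/2}),
		\qquad
		x_{i-1}^{\HH}F_ix_{i-1}=\eps_i-\eps_{i-1}+O(\eps^{3/2}).
	\]
	On the other hand, by Lemma~\ref{lm:ritz}, \eqref{eq:SD} and the identity $(1+\eta)^2(1-\eta_{\sd})=1-\eta^2$,
	\begin{align*}
		w^{\HH}F_iw
		&=(1+\eta)^2(\eps_i-\eps_{i+1}^{\sd})+\eta^2(\eps_i-\eps_{i-1})+O(\eps^{3/2})\\
		&\ge\eps_i-\eta^2\eps_{i-1}+O(\eps^{3/2}).
	\end{align*}
	Comparing the two bounds on $w^{\HH}F_iw$ proves the theorem.
\end{proof}

\begin{remark}
	This is \cite[Theorem~2.4]{BL} without the assumption $Z_i^{\HH}K^{1/2}F'(\lambda_1)K^{1/2}Z_i\succ0$ on a basis $Z_i$ of $\cZ_i$.
	There, \eqref{eq:SD} is phrased as a bound for the steps of $\SD(1,m_e)$.
	It is used through \cite[Theorem~2.3]{BL}, where the SD step starts from $x_i$, and we have made this explicit.
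\end{remark}

\section{Rates for Definite Pairs and Hyperbolic Quadratic Polynomials}\label{sec:appl}
It remains to supply $\eta_{\sd}$.
Let $\kappa=\Gamma/\gamma$, which in the original variables is the ratio of the largest to the smallest positive eigenvalue of $-KF(\lambda_1)$.
The following bound is known for the classical problems \cite{Sa,GY,LL}. We include a proof that needs only \eqref{eq:assume}.

\begin{lemma}\label{lm:SD}
	Assume \eqref{eq:assume} and $\rho_0<\lambda_2$. Then \eqref{eq:SD} holds for all $i\ge0$ with $c=O(1)$ and
	$\eta_{\sd}=\cT_{m_e}\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$, read as $0$ if $\kappa=1$.
\end{lemma}
\begin{proof}
	Again we may assume that $\eps_i$ is small.
	Let $q(t)$ be the multiple of $\cT_{m_e}\big(\frac{\Gamma+\gamma-2t}{\Gamma-\gamma}\big)$ with $q(0)=1$, or $q(t)=1-t/\gamma$ if $\kappa=1$.
	Then $q^2\le\eta_{\sd}$ on $[\gamma,\Gamma]$.
	The vector $v=q(-F_i)x_i=q(G)x_i+O(\eps_i)$ lies in $\cZ_i^{\sd}$ and satisfies
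	\[
		v=u+O(\sqrt{\eps_i}),\qquad
		\|G^{1/2}v\|\le\sqrt{\eta_{\sd}}\,\|G^{1/2}x_i\|+O(\eps_i).
	\]
	By \eqref{eq:shift} with $\nu=\lambda_1$ and by Lemma~\ref{lm:RR},
	\[
		\|G^{1/2}x_i\|^2=\eps_i+O(\eps_i^{3/2}),\qquad
		0\ge v^{\HH}F(\rho_{i+1}^{\sd})v=-\|G^{1/2}v\|^2+\eps_{i+1}^{\sd}+O(\eps_i^{3/2}).
	\]
	Together these give \eqref{eq:SD}.
\end{proof}

Since $\cT_{2k}=2\cT_k^2-1$, the corresponding value of $\eta$ is
\begin{equation}\label{eq:eta}
	\eta=\cT_{2m_e}\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}=\frac{2}{\Delta^{2m_e}+\Delta^{-2m_e}},
	\qquad \Delta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
\end{equation}
with $\eta=0$ if $\kappa=1$.
To obtain \cite[Theorems~3.1 and~3.2]{BL} we now only have to check \eqref{eq:assume}.
In both problems the eigenvalues in $\cI=(\lambda_0,+\infty)$ are those of positive type.

\subsection{Definite Pairs}
\begin{theorem}\label{thm:pair}
	Let $F(\lambda)=\lambda B-A$ be Hermitian with $F(\lambda_0)\prec0$, let $\cI=(\lambda_0,+\infty)$, and run Algorithm~\ref{alg} with $\rho_0<\lambda_2$. Then
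	\begin{enumerate}
		\item $\rho_i$ decreases to $\lambda_1$, and $x_i$ converges in direction to an eigenvector for $\lambda_1$;
		\item the bound \eqref{eq:rate} holds for all $i\ge1$, with $\eta$ given by \eqref{eq:eta}.
	\end{enumerate}
\end{theorem}
\begin{proof}
	If $x\ne0$, $\lambda>\lambda_0$ and $x^{\HH}F(\lambda)x=0$, then $(\lambda-\lambda_0)x^{\HH}F'(\lambda)x=-x^{\HH}F(\lambda_0)x>0$.
	So \eqref{eq:assume} holds, and Theorem~\ref{thm:global}, Lemma~\ref{lm:SD} and Theorem~\ref{thm:rate} apply.
\end{proof}

\subsection{Hyperbolic Quadratic Polynomials}
\begin{theorem}\label{thm:hyp}
	Theorem~\ref{thm:pair} remains true for a Hermitian $F(\lambda)=\lambda^2A+\lambda B+C$ with $A\succ0$ and $F(\lambda_0)\prec0$.
\end{theorem}
\begin{proof}
	For $x$ and $\lambda$ as in the previous proof, we now have
	\[
		(\lambda-\lambda_0)x^{\HH}F'(\lambda)x=-x^{\HH}F(\lambda_0)x+(\lambda-\lambda_0)^2x^{\HH}Ax>0.\qedhere
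	\]
\end{proof}

\section{An Extremal Example}\label{sec:example}
We adapt the classical worst case of the linear CG method, due to Meinardus (see \cite{Li}).

\begin{example}\label{eg}
	Fix $0<\gamma<\Gamma$ and put $N=2m_e$.
	Let $\gamma=t_0<\dots<t_N=\Gamma$ be the points with $\cT_N\big(\frac{\Gamma+\gamma-2t_j}{\Gamma-\gamma}\big)=(-1)^j$.
	Lagrange interpolation gives $q(0)=\sum_j\ell_jq(t_j)$ for $\deg q\le N$, where $\ell_j=\prod_{l\ne j}t_l/(t_l-t_j)$ has sign $(-1)^j$.
	Inserting this Chebyshev polynomial shows that $\sum_j|\ell_j|=1/\eta$, with $\eta$ as in \eqref{eq:eta}.

	Take $K=I$ and $F(\lambda)=\lambda I-A$ with $A=\diag(0,t_0,\dots,t_N)$, so that $\lambda_1=0$ and $\lambda_2=\gamma$.
	For $0<s^2<\eta\gamma$, start in the direction of
	\[
		v=\big(1,\ s\sqrt{|\ell_0|/t_0},\ \dots,\ s\sqrt{|\ell_N|/t_N}\big)^{\mathrm T}.
	\]
	Then $0<\rho_0\le s^2/\eta<\gamma$.
	The unit vector $x_2$ equals $q(A)v$ for some $q$ of degree at most $N$, and its first entry $q(0)$ satisfies $\gamma(1-|q(0)|^2)\le\rho_2\le\rho_0$.
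	By the Cauchy--Schwarz inequality,
	\[
		\rho_2=s^2\sum_j|\ell_j|\,|q(t_j)|^2\ge s^2\eta\,|q(0)|^2\ge\eta^2\rho_0(1-\rho_0/\gamma).
	\]
	Letting $s\to0$ shows that $\eta^2$ cannot be replaced by a smaller number in Theorem~\ref{thm:pair}.
\end{example}

A two-step factor strictly below $\eta^2$ is stated for $F(\lambda)=\lambda I-A$ in \cite[Theorems~3.1 and~3.2]{SL}.
By Example~\ref{eg}, such a bound cannot hold at $i=1$ with a remainder that is uniform in the starting vector.
The example says nothing about the average rate over many steps.

\section{Conclusions}\label{sec:concl}
For block size one, a fixed positive definite preconditioner and $\rho_0<\lambda_2$, the two-step estimate of Benner and Liang follows from a single trial vector.
The local argument needs $F'(\lambda_1)$ to be positive only in the direction of the eigenvector, which is why no condition on the search subspaces arises.
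It does use the simplicity of $\lambda_1$, and \eqref{eq:conj} uses that two consecutive steps have the same preconditioner.
We have not treated block iterations or variable preconditioners.

\appendix
\section{The two-sided comparison with steepest descent}\label{sec:compare}
Nothing above depends on this appendix.
We prove the relation of \cite[Theorem~2.3]{BL}, which goes back to \cite[Theorem~4.1]{Ov}, for a fixed preconditioner and every $m_e$.
Write $\delta_i=\rho_i-\rho_{i+1}$ and $\delta_i^{\sd}=\rho_i-\rho_{i+1}^{\sd}$.
For positive quantities, $\alpha\sim\beta$ means $\alpha=O(\beta)$ and $\beta=O(\alpha)$.

\begin{theorem}
	Assume \eqref{eq:assume}, and run Algorithm~\ref{alg} with $\rho_0<\lambda_2$.
	If $i\ge1$, $\rho_i>\lambda_1$ and $\rho_{i-1}-\lambda_1$ is sufficiently small, then
	\[
		\frac1{\delta_i}+\frac1{\delta_{i-1}}=\frac{1+O(\sqrt{\delta_i})+O(\delta_{i-1})}{\delta_i^{\sd}}.
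	\]
\end{theorem}
\begin{proof}
	Put $a=\sqrt{\eps_i}$ and $b=\sqrt{\eps_{i-1}}$, so that $0<a\le b$.
	Lemma~\ref{lm:SD} gives $\delta_i^{\sd}\sim\delta_i\sim a^2$ and $\delta_{i-1}\sim b^2$.
	We keep the notation of Lemma~\ref{lm:ritz} and its proof, with $\theta=\theta_0=y^{\HH}F_iy$. That lemma and \eqref{eq:shift} give
	\begin{gather*}
		\theta=\delta_i^{\sd}(1+O(a)),\qquad
		f:=x_{i+1}^{\HH}F_ix_{i+1}=\delta_i(1+O(a)),\\
		h:=-x_{i-1}^{\HH}F_ix_{i-1}=\delta_{i-1}(1+O(b)).
	\end{gather*}
	Since $b\theta/h=O(a)$, it suffices to show that $D:=1-\theta/f-\theta/h=O(a+b^2)$.

	\emph{Lower bound.}
	Let $\omega=f/h\sim a^2/b^2$ and $w=(1+\omega)y-\omega x_{i-1}=u+O(a)$.
	From $w^{\HH}F_{i+1}w\le0$, \eqref{eq:shift} and Lemma~\ref{lm:ritz} we get
	$(1+\omega)^2\theta-\omega^2h\le f+O(a^3)$.
	As $\omega^2h=\omega f$, division by $(1+\omega)f$ gives $-D\le O(a)$.

	\emph{Upper bound.}
	We may assume $D\ge Mb^2$, where the constant $M>0$ is chosen below.
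	Then $\tau:=1-\theta/f=D+\theta/h$ satisfies $\tau\ge Mb^2$ and $\tau\ge\theta/h$.
	The largest eigenvalue $\alpha$ of $F_i$ is at least $f$, and the others are at most $-\gamma/2$.
	So $(F_i-\alpha I)(F_i+\frac\gamma2I)\succeq0$, and evaluating this form at $y$ gives Temple's inequality
	\begin{equation}\label{eq:temple}
		\|(F_i-\theta I)y\|^2\ge(\alpha-\theta)(\theta+\gamma/2)\ge\gamma f\tau/2.
	\end{equation}
	Let $y_0=y,y_1,\dots,y_k$ be orthonormal eigenvectors of $T$ for $\theta_0,\dots,\theta_k$, and let $\pi_j(t)=\prod_{l\ne j}(t-\theta_l)$.
	Then $\pi_j(F_i)x_i=\pi_j(T)x_i=c_jy_j$ for scalars $c_j$, and $|c_0|=|\theta_1\cdots\theta_k|\,\|p(F_i)x_i\|\sim1$.
	The vector $c_j(F_i-\theta_jI)y_j=\prod_l(F_i-\theta_lI)x_i$ does not depend on $j$, so \eqref{eq:temple} implies $a\sqrt\tau=O(|c_j|)$ for every $j$.
	Relation \eqref{eq:conj} holds for any real polynomial of degree at most $m_e$ with coefficients $O(1)$. Applied to $\pi_j$, it gives
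	\[
		y_j^{\HH}F_ix_{i-1}=O(b^2/\sqrt\tau).
	\]

	Now write $x_{i+1}=\zeta y+z+sx_{i-1}$ with $z\in\subspan\{y_1,\dots,y_k\}$.
	Multiplying by $y^{\HH}$ shows $|\zeta|\le1+|s|$, and expanding $f$ gives
	\[
		f\le\theta|\zeta|^2-h|s|^2+O(ab^2)|\zeta||s|-\tfrac\gamma2\|z\|^2+O(b^2/\sqrt\tau)\|z\||s|.
	\]
	The last two terms sum to at most $O(b^4/\tau)|s|^2$.
	As $\theta\sim a^2$, there is a constant $L$, independent of $M$, such that
	\[
		f+h'|s|^2\le\big(\sqrt\theta+(\sqrt\theta+Lb^2)|s|\big)^2,\qquad h':=h-Lb^4/\tau.
	\]
	Choose $M$ so large that $h'\ge h/2$. The Cauchy--Schwarz inequality then yields
	\[
		1\le\frac\theta f+\frac{(\sqrt\theta+Lb^2)^2}{h'}=\frac\theta f+\frac\theta{h'}+O(a+b^2).
	\]
	Finally, $\frac\theta{h'}-\frac\theta h=\frac{\theta}{h\tau}\cdot\frac{Lb^4}{h'}=O(b^2)$ because $\tau\ge\theta/h$. Hence $D\le O(a+b^2)$.
\end{proof}

\end{document}
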